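# Exact tensor completion is not strongly polynomial unless MinRank is easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potechin and Steurer showed that sum-of-squares exactly completes an orthogonal, incoherent 3-tensor of rank $r$ on $\mathbb R^n$ from $r\cdot\tilde O(n^{1.5})$ random entries. Their running time depends on the bit complexity of the tensor. We show that this dependence cannot be removed, assuming that MinRank is hard on average over large prime fields. An algorithm limited to $n^{O(1)}$ arithmetic operations and comparisons needs $r^{3-o(1)}$ random entries to find even one missing entry. At rank $\Theta(n)$ this is $n^{3-o(1)}$ entries, against $\tilde O(n^{2.5})$ for sum-of-squares.

Under an algebraic variant of the assumption, a polynomial gap remains when the algorithm may also perform $n^{1/6-\delta}$ successive rounds of exact eigenvalue or singular value computations. Under the same variant, semidefinite feasibility cannot be decided with polynomially many arithmetic operations and a small polynomial number of such rounds.

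## 1 Introduction

Tensor completion asks for a low-rank tensor given a random sample of its entries. If the sample has no noise, we want the missing entries exactly. Potechin and Steurer [PS17] achieved this for orthogonal, incoherent tensors with $r\cdot\tilde O(n^{1.5})$ samples, building on the approximate algorithm of Barak and Moitra [BM16]. They conjectured that no polynomial-time algorithm does substantially better. Later work relaxed orthogonality in several ways [XY19, LM20, KP20].

An algorithm can arrive at an exact answer in two ways.

1. It can converge to the answer and then round. The number of steps depends on the bit complexity of the data.
2. It can compute the answer by a number of arithmetic operations and comparisons that depends only on the dimension. We call such an algorithm a *direct method*. Gaussian elimination and all strongly polynomial algorithms [GLS88] are examples.

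The algorithms cited above are of the first kind, and both [PS17] and [LM20] point out the dependence on bit complexity. Direct methods exist for nearby problems: completion in rank one [GL24], recovery from designed measurements [FS12], and completion of matrices through their minors [KTT15].

Direct methods are also a natural threat to the conjecture of [PS17]. The evidence for a barrier at $n^{1.5}$ in [BM16] concerns noisy entries. It does not apply to algorithms that exploit exact algebraic relations, and in rank one Gaussian elimination does break that barrier.

We show that at large rank direct methods are far weaker than sum-of-squares. Under a cryptographic assumption they need $r^{3-o(1)}$ entries. For $r\ge n^{3/4+\delta}$ this exceeds the bound of [PS17] by a polynomial factor. In that range the conjecture therefore holds for direct methods, and the theorem of [PS17] has no strongly polynomial version. We know of no earlier separation between polynomial and strongly polynomial time for completion from random entries.

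**Equations for low-rank tensors.** The reduction itself is unconditional. It turns a direct method into a small arithmetic circuit for a nonzero polynomial that vanishes on all $k\times k\times k$ tensors of rank $k^{1+\gamma}$. Such a polynomial is an algebraic natural proof [FSV17, GKSS17] of a superlinear rank lower bound. For comparison, the best lower bound on the border rank of an explicit tensor is $3k-o(k)$, and linear flattenings stop below $2k$ [Lov26].

**Semidefinite programming.** Ramana [Ram97] placed semidefinite feasibility in $\mathrm{NP}\cap\mathrm{coNP}$ in the real number model and left its polynomial-time solvability open; see also [TV05]. That model has no square roots or eigenvalues, although numerical algorithms rely on both. Our second theorem allows these operations and gives a conditional lower bound for semidefinite feasibility in their presence.

### 1.1 Results

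An *orthogonal tensor of rank $r$* has the form
$$X=\sum_{l=1}^r\lambda_l\, u_l\otimes v_l\otimes w_l,$$
where the weights $\lambda_l$ are positive and $\{u_l\},\{v_l\},\{w_l\}$ are orthonormal families in $\mathbb R^n$. It is *$\mu$-incoherent* if every coordinate of these vectors has square at most $\mu/n$.

By *$m$ random entries* we mean a set $\Omega$ that contains each position independently with probability $m/n^3$. A method *succeeds* on $X$ if, with probability at least $1/2$, it outputs some position $e\notin\Omega$ together with the value $X_e$. Section 3 defines the model of computation.

**Assumption 1.1 (MinRank).** Fix $\gamma\in(0,1)$ and an integer $c\ge1$. Let $\rho=\lceil N^\gamma\rceil$ and let $p$ be a random $N^c$-bit prime. Choose $M_1,\dots,M_{N-1}\in\mathbb F_p^{N\times N}$, $\alpha\in\mathbb F_p^{N-1}$ and $U,V\in\mathbb F_p^{N\times\rho}$ uniformly, and put
$$M_N=\sum_{j<N}\alpha_jM_j+UV^{\mathsf T}.\tag{1.1}$$
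Then every polynomial-size family of Boolean circuits that is given $p$ distinguishes $(M_1,\dots,M_N)$ from $N$ uniform matrices with advantage less than $1/2$, for all large $N$.

MinRank was introduced in [BFS99]. Instances with $N$ matrices of size $N$ and small target rank go back to Kipnis and Shamir [KS99]. The known attacks on them take time exponential in $\rho$; see [BBC+20] and the survey in [CMV25]. Cryptographic proposals use small fields, whereas we need large ones. We know of no attack that benefits from a large field.

**Theorem 1.2 (main).** *Suppose Assumption 1.1 holds. Fix $\delta\in(0,1)$, $\mu>1$ and $C>0$. Let $n$ be a sufficiently large power of two, let $n^\delta\le r\le n$, and let $m\le r^{3-\delta}$. Then no direct method with $n^C$ steps succeeds on every $\mu$-incoherent orthogonal tensor of rank $r$ from $m$ random entries. This holds even for rational tensors with all weights in $[1,2]$.*

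In particular, the obstacle is not irrational output or bad conditioning.

Next we let the method find the real roots of a univariate polynomial at unit cost. Its *root depth* is the greatest length of a chain of such calls in which each call uses a result of the previous one. The total number of calls may be any polynomial. A round of symmetric eigendecompositions or singular value decompositions adds at most two to the root depth.

For these methods we need an algebraic form of the assumption. Let $\mathcal M_{N,\rho}$ be the set of complex tuples $(M_1,\dots,M_N)$ of the form (1.1). An *equation* for a set is a nonzero polynomial that vanishes on it. An equation $f(y)$ is an *approximate equation of size $S$* if it is the lowest-order nonzero coefficient in $\varepsilon$ of a polynomial $G(\varepsilon,y)$ that has an arithmetic circuit of size $S$ over $\mathbb C$.

**Hypothesis 1.3 (algebraic MinRank).** For all $\gamma\in(0,1)$ and $C>0$, and all large $N$, the set $\mathcal M_{N,\lceil N^\gamma\rceil}$ has no approximate equation of size $N^C$.

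Assumption 1.1 implies the corresponding statement for exact circuits over $\mathbb Z$ (Lemma 4.3). We do not know whether it implies Hypothesis 1.3. Equations for these sets are studied in [BIL+19], and this kind of approximation in [Bür04, BDS24].

**Theorem 1.4.** *Suppose Hypothesis 1.3 holds. Then the conclusion of Theorem 1.2 holds for methods of root depth $\Delta$, with arbitrary real constants, whenever*
$$r\le n,\qquad \frac r{\Delta+1}\ge n^\delta,\qquad m\le\Big(\frac r{\Delta+1}\Big)^{3-\delta}.$$

For example, matching the sample bound of [PS17] at $r=n/2$ requires root depth $n^{1/6-o(1)}$.

**Theorem 1.5.** *Suppose Hypothesis 1.3 holds. There is $c>0$ such that no deterministic method with $\ell^{O(1)}$ steps and root depth at most $\ell^c$ decides the feasibility of semidefinite programs specified by $\ell$ rational numbers.*

These theorems do not settle the conjecture of [PS17] for all polynomial-time algorithms. They also leave open whether direct methods can match sum-of-squares at ranks below $n^{3/4}$, and whether unrestricted root depth helps.

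## 2 Techniques

**From an algorithm to an identity.** A direct method has finitely many computation paths, and each path outputs a rational function of the observations. One of these functions must be correct on a Zariski-dense set of incoherent orthogonal tensors. This is the classical generic path argument [BCSS98]. Correctness on a dense set is a polynomial identity. The identity remains true for complex orthogonal tensors and their limits, where neither incoherence nor the comparisons of the algorithm mean anything.

**Leaving the reals.** Over $\mathbb C$, the form $\sum_jx_jy_j$ vanishes identically on certain subspaces of dimension $n/2$. Every low-rank tensor on such a subspace is a limit of orthogonal tensors. (Limits of this type also appear in [BDS22].) Its components may be linearly dependent. So the identity applies to overcomplete tensors, although the algorithm was only promised orthogonal ones.

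**Matching the random entries.** We construct such a subspace with dimension $k$ slightly above $m^{1/3}$. The sampled entries and any one missing entry are linearly independent functionals of a tensor on this subspace. The identity therefore becomes a nonzero polynomial that vanishes on all $k\times k\times k$ tensors of rank $r/4$. If $m\le r^{3-\delta}$, this rank is superlinear in $k$.

**Growing a tensor one slice at a time.** Appending a slice of the form (1.1) raises tensor rank by at most $\rho$. This is the substitution method [BCS97] run backwards. A hybrid argument over the slices turns our polynomial into an equation for MinRank, which we reduce modulo a prime. A similar recursion for matrices underlies the trapdoored matrices of [BN25, VZ25].

**Why do a few rounds of roots not help?** With roots, the identity involves an algebraic function whose degree may be exponential. Taking its norm would be too expensive. Instead we expand the function around a low-rank tensor $y_0$ at which all its roots are simple. Newton's method computes this expansion by arithmetic alone [KT78, Bür04]. Adding a low-rank tensor to $y_0$ keeps the rank low, so the leading term of the expansion is an equation for low-rank tensors.

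If no suitable $y_0$ exists, then a discriminant vanishes over all low-rank tensors. That is an identity of smaller root depth, and we work with it instead. Each level of depth uses one share of the rank, which explains the factor $\Delta+1$ in Theorem 1.4.

## 3 Preliminaries

We write $X_\Omega\in\mathbb C^\Omega$ for the entries of $X$ in $\Omega$. Let $\mathcal S_{k,R}$ be the set of complex $k\times k\times k$ tensors of rank at most $R$.

Orthogonality in $\mathbb C^n$ refers to the bilinear form $x^{\mathsf T}y$, without conjugation. A subspace is *isotropic* if the form vanishes on it. For even $n$, every isotropic subspace lies in one of dimension $n/2$. Every orthonormal family of fewer than $n$ vectors extends to the columns of a matrix in $\mathrm{SO}_n(\mathbb C)$.

If a Zariski-dense subset of an irreducible variety is split into finitely many parts, then one part is Zariski dense.

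An *exact equation of size $S$* is an equation computed from the variables and the constant $1$ by $S$ additions, subtractions and multiplications. Its degree is at most $2^S$, and its coefficients are integers of absolute value at most $2^{2^S}$.

Suppose $f$ is the lowest-order coefficient of $G(\varepsilon,y)$, and $\varphi$ is a polynomial map with $f\circ\varphi\ne0$. Then $f\circ\varphi$ is the lowest-order coefficient of $G(\varepsilon,\varphi(\cdot))$. So we can substitute into approximate equations just as into exact ones.

A *direct method with $s$ steps* consists of one computation tree of depth at most $s$ for each $\Omega$. The tree may depend arbitrarily on $n$, $r$ and $\Omega$. It starts from $X_\Omega$ and the constants $0,1$. Each step is an arithmetic operation $+,-,\times,\div$, a branch on the sign of a value, or a coin flip. Division by zero counts as failure. We place no bound on the size of intermediate numbers.

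A method *with roots* may also use arbitrary real constants. In addition, it may pass at most $s$ computed values as the coefficients of a nonzero polynomial and receive the distinct real roots in increasing order. The tree branches on the number of roots. Inputs and constants have depth $0$. The result of an arithmetic operation has the maximum depth of its operands. A root has depth one more than the maximum depth of the coefficients. The root depth of the method is the largest depth of any value.

## 4 Lower bound for direct methods

We fix parameters for the rest of the paper. Theorem 1.2 uses the case $\Delta=0$. Put $r_0=r/(\Delta+1)$, and assume that $r\le n$, $r_0\ge n^\delta$ and $m\le r_0^{3-\delta}$. Let $b$ be the largest power of two that is at most $r_0^{1-\delta/4}$, and set
$$L=\frac nb,\quad d=\Big\lceil\frac{16}{\delta^2}\Big\rceil,\quad k=db,\quad R=\Big\lfloor\frac{r_0}4\Big\rfloor,\quad q=(\Delta+1)R,\quad\gamma=\frac\delta5.$$
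We have $L\ge r_0^{\delta/4}$ and $(1-\delta/4)(1+\gamma)<1$. So for large $n$,
$$L\ge4^d,\qquad k\ge n^{\delta/2},\qquad 4k\lceil k^\gamma\rceil\le R,\qquad k\le q\le r/4.\tag{4.1}$$

The main theorem follows from three unconditional statements.

**Theorem 4.1.** *Suppose a direct method with $s$ steps succeeds on every rational $\mu$-incoherent orthogonal tensor of rank $r$ with weights in $[1,2]$. Then $\mathcal S_{k,R}$ has an exact equation of size $O(s)+n^{O(1)}$.*

**Theorem 4.2.** *Let $1\le\rho\le k$ and $R\ge4k\rho$. Suppose $\mathcal S_{k,R}$ has an exact equation of size $S$. Then $\mathcal M_{N,\rho}$ has an exact equation of size $(S+k)^{O(1)}$ for some $N$ with $\sqrt k<N\le k$. The same holds for approximate equations.*

**Lemma 4.3.** *If $\mathcal M_{N,\lceil N^\gamma\rceil}$ has exact equations of size $N^{O(1)}$ for infinitely many $N$, then Assumption 1.1 is false.*

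*Proof of Theorem 1.2.* Suppose the conclusion fails for infinitely many $n$. Apply Theorem 4.1, and then Theorem 4.2 with $\rho=\lceil k^\gamma\rceil$. By (4.1) we obtain an exact equation of size $n^{O(1)}$ for $\mathcal M_{N,\rho}$, where $n^{\delta/4}<N\le k$. It vanishes on the subset $\mathcal M_{N,\lceil N^\gamma\rceil}$, and its size is $N^{O(1)}$. Lemma 4.3 gives a contradiction. ∎

### 4.1 Limits of orthogonal tensors

Consider the irreducible variety $\mathcal G=\mathrm{SO}_n(\mathbb C)^3\times\mathbb C^r$. For $\theta=(O_1,O_2,O_3,\lambda)\in\mathcal G$, let $u_l,v_l,w_l$ be the $l$-th columns of the three matrices. Put
$$X(\theta)=\sum_{l=1}^r\lambda_l\,u_l\otimes v_l\otimes w_l,\qquad\Lambda(\theta)=\sum_{l=1}^r\lambda_l.$$
Let $\Theta$ be the set of rational $\theta$ for which $\lambda\in[1,2]^r$ and every matrix entry has square at most $\mu/n$. We will run the algorithm only on tensors $X(\theta)$ with $\theta\in\Theta$.

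**Lemma 4.4.** *The set $\Theta$ is Zariski dense in $\mathcal G$.*

*Proof.* The Cayley transform $K\mapsto(\mathrm{Id}-K)(\mathrm{Id}+K)^{-1}$ is a dominant rational map, defined over $\mathbb Q$, from skew-symmetric matrices to $\mathrm{SO}_n$. It sends the real skew-symmetric matrices onto a Euclidean-dense subset of $\mathrm{SO}_n(\mathbb R)$.

Since $n$ is a power of two, $\mathrm{SO}_n(\mathbb R)$ contains a normalized Hadamard matrix. Its entries have square $1/n<\mu/n$. Hence the incoherence bound holds for the Cayley transforms of a nonempty open set of real $K$. The rational points of this set are Zariski dense among complex skew-symmetric matrices, so their images are dense in $\mathrm{SO}_n(\mathbb C)$. Finally, the rational points of $[1,2]^r$ are dense in $\mathbb C^r$. ∎

**Lemma 4.5.** *Let $A\in\mathbb C^{n\times k}$ satisfy $A^{\mathsf T}A=0$. There is a tensor $Y$ such that, for all $Z\in\mathcal S_{k,q}$ and $t\in\mathbb C$, the pair*
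$$\big(A^{\otimes3}Z+tY,\ t\big)$$
*is a limit of pairs $(X(\theta),\Lambda(\theta))$ with $\theta\in\mathcal G$.*

The case $t\ne0$ is needed only in Section 6.

*Proof.* By (4.1), the columns of $A$ lie in an isotropic subspace $I$ of dimension $q\le n/4$. Let the columns of $B\in\mathbb C^{n\times q}$ be a basis of $I$. Choose $B'$ with $B^{\mathsf T}B'=\mathrm{Id}$, and put $\hat B=B'-\frac12B\,(B'^{\mathsf T}B')$. Then
$$B^{\mathsf T}B=0,\qquad B^{\mathsf T}\hat B=\mathrm{Id},\qquad\hat B^{\mathsf T}\hat B=0.$$
The columns of $B$ and $\hat B$ span a nondegenerate subspace of dimension $2q<n$. Choose a unit vector $u_0$ orthogonal to it, and let $Y=u_0^{\otimes3}$.

Write $A^{\otimes3}Z=\sum_{l=1}^qa_l\otimes b_l\otimes c_l$ with all vectors in $I$. The set of limits is closed, so we may perturb these vectors and assume that each of the three families is a basis of $I$. Then $(a_1,\dots,a_q)=BH$ for an invertible matrix $H$. For $\varepsilon\ne0$, the columns $u_1,\dots,u_q$ of
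$$\varepsilon^{-1}BH+\tfrac\varepsilon2\,\hat B\,(H^{\mathsf T})^{-1}$$
are orthonormal and orthogonal to $u_0$. Moreover $\varepsilon u_l\to a_l$ as $\varepsilon\to0$. Construct $v_l$ and $w_l$ in the same way.

Append $u_0$ to each family and extend each to a matrix in $\mathrm{SO}_n(\mathbb C)$. Take $\lambda_1=\dots=\lambda_q=\varepsilon^3$ and $\lambda_{q+1}=t$, and set the other weights to zero. Then $X(\theta)\to A^{\otimes3}Z+tY$ and $\Lambda(\theta)\to t$. ∎

### 4.2 Constructing the matrix $A$

Split $[n]$ into $b$ blocks of length $L$. This splits $[n]^3$ into $b^3$ *cells*. Call $\Omega$ *spread* if it has fewer than $d$ positions in every cell.

**Lemma 4.6.** *A set of $m$ random entries is spread with probability $1-O(1/n)$.*

*Proof.* The expected number of positions in a cell is $m/b^3\le8r_0^{-\delta/4}\le8n^{-\delta^2/4}$. By a union bound, the probability that some cell has at least $d$ positions is at most $b^3(m/b^3)^d\le8^d/n$. ∎

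Let $\nu(x)$ be the number of ones in the binary expansion of $x$, and let $\mathbf i=\sqrt{-1}$. Define the $L\times d$ matrix $A_0$ by its rows
$$\mathbf i^{\,\nu(x)}\,(1,x,\dots,x^{d-1}),\qquad x=0,\dots,L-1.$$
Let $A\in\mathbb Z[\mathbf i]^{n\times k}$ be block diagonal with $b$ copies of $A_0$.

**Lemma 4.7.** *We have $A^{\mathsf T}A=0$. If $\Omega'$ has at most $d$ positions in every cell, then the linear map*
$$\pi\colon\mathbb C^{k\times k\times k}\to\mathbb C^{\Omega'},\qquad\pi(Z)=(A^{\otimes3}Z)_{\Omega'},$$
*is surjective.*

*Proof.* The first claim is Prouhet's identity. The polynomial
$$\sum_{x<L}(-1)^{\nu(x)}z^x=\prod_{0\le j<\log_2L}\big(1-z^{2^j}\big)$$
vanishes to order $\log_2L\ge2d$ at $z=1$. Hence $\sum_{x<L}(-1)^{\nu(x)}x^a=0$ for $0\le a<2d$. Every entry of $A_0^{\mathsf T}A_0$ is such a sum.

For the second claim, note that different cells depend on disjoint sets of coordinates of $Z$. Within one cell, the entry of $A^{\otimes3}Z$ at $(x,y,z)$ is $\mathbf i^{\,\nu(x)+\nu(y)+\nu(z)}\,p(x,y,z)$. Here $p$ ranges over all polynomials of degree less than $d$ in each variable.

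Given at most $d$ distinct points, a product of at most $d-1$ linear factors vanishes at all of them except any chosen one. So $p$ can take arbitrary values at these points. ∎

### 4.3 Direct methods imply equations for tensor rank

*Proof of Theorem 4.1.* By Lemma 4.6, for every $\theta\in\Theta$ there are a spread set $\Omega$ and an outcome of the coins for which the method is correct on $X(\theta)$. Record $\Omega$ and the path taken in its tree. There are finitely many possible records. By Lemma 4.4, one record occurs for a set $\Theta'$ that is Zariski dense in $\mathcal G$.

Let $e\notin\Omega$ be the position output on this path, and put $\Omega'=\Omega\cup\{e\}$. Follow the path with indeterminates $y=(y_\omega)_{\omega\in\Omega}$, keeping a numerator and a denominator for each value. This gives integer polynomials $P,Q$ of size $O(s)$ such that
$$Q(X(\theta)_\Omega)\ne0\quad\text{and}\quad X(\theta)_e=\frac{P(X(\theta)_\Omega)}{Q(X(\theta)_\Omega)}\qquad\text{for all }\theta\in\Theta'.$$

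Let $F=Q\,y_e-P$. This polynomial is nonzero, because $Q\ne0$ and neither $P$ nor $Q$ involves $y_e$. The regular function $\theta\mapsto F(X(\theta)_{\Omega'})$ vanishes on $\Theta'$, and hence on all of $\mathcal G$. By Lemma 4.5 with $t=0$, the polynomial $F\circ\pi$ vanishes on $\mathcal S_{k,R}$. It is nonzero because $\pi$ is surjective.

Write $F\circ\pi=f_1+\mathbf if_2$ with integer polynomials $f_1,f_2$. Both have size $O(s)+n^{O(1)}$, and one of them is nonzero. Both vanish at every sum of $R$ real rank-one tensors. This is a polynomial identity in the factors, so both vanish on $\mathcal S_{k,R}$. ∎

### 4.4 Equations for tensor rank imply equations for MinRank

*Proof of Theorem 4.2.* Let $f$ be the given equation and let $h=\lfloor\sqrt k\rfloor$. Pass from the shape $h\times h\times h$ to the shape $k\times k\times k$ in $J=3(k-h)$ steps, increasing the three sides by one in cyclic order.

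For step $j$, define a polynomial map $E_j$ as follows. It takes a tensor $T$ of the old shape and parameters $\omega_j=(\alpha,U,V)$, where $U$ and $V$ have $\rho$ columns. Let $T_1,T_2,\dots$ be the slices of $T$ in the direction being increased. Then $E_j(T;\omega_j)$ appends to $T$ the slice
$$\sum_a\alpha_aT_a+UV^{\mathsf T}.$$

This raises the rank by at most $\rho$. To see this, say the direction is the first and $T=\sum_la_l\otimes b_l\otimes c_l$. Appending the coordinate $\alpha^{\mathsf T}a_l$ to each $a_l$ produces the linear combination of slices. The matrix $UV^{\mathsf T}$ needs $\rho$ further terms.

Define polynomials by $f_J=f$ and
$$f_{j-1}(T;\omega_j,\dots,\omega_J)=f_j\big(E_j(T;\omega_j);\omega_{j+1},\dots,\omega_J\big).$$
An $h\times h\times h$ tensor has rank at most $h^2\le k$. After all $J$ steps its rank is at most $k+3k\rho\le R$. Hence $f_0=0$, while $f_J\ne0$. Choose $j$ with $f_{j-1}=0$ and $f_j\ne0$.

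Fix values of $\omega_{j+1},\dots,\omega_J$ for which $f_j$ remains a nonzero polynomial $f'$ in the tensor variables. In the approximate case we may use complex values. In the exact case, $f_j$ has size $S'=S+O(k^4)$ and degree at most $2^{S'}$. So we can use integers between $0$ and $2^{S'}$, each computable with $O(S')$ operations. In both cases $f'$ has size $(S+k)^{O(1)}$ and vanishes on the image of $E_j$.

Step $j$ appends an $N$-th slice to $N-1$ slices, for some $h<N\le k$. Each side of these slices has length $N-1$ or $N$. Cropping $N$ matrices of size $N\times N$ to this shape is a surjective linear map, and it sends $\mathcal M_{N,\rho}$ into the image of $E_j$. Composing $f'$ with this map gives the required equation. ∎

### 4.5 Equations imply distinguishers

*Proof of Lemma 4.3.* Let $f$ be an exact equation of size $S$. Choose the constant $c$ so that $\ell=N^c\ge2S$. The distinguisher evaluates $f$ modulo $p$ and accepts if the result is zero. This is a Boolean circuit of size $N^{O(1)}$.

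Substituting (1.1) into $f$ gives the zero polynomial over $\mathbb Z$. So every planted instance is accepted.

At most $2^S$ primes divide a fixed nonzero coefficient of $f$, and there are at least $2^\ell/(4\ell)$ primes with $\ell$ bits. Hence $f$ is nonzero modulo $p$ with probability $1-o(1)$. In that case, by the Schwartz–Zippel lemma, uniform matrices are accepted with probability at most $2^S/p=o(1)$. ∎

## 5 Removing root extractions

In this section we prove Theorem 1.4.

### 5.1 Root programs

With polynomial overhead and no increase in root depth, a method can be put in the following *normal form*: it never divides, and it takes roots only of monic polynomials with nonzero discriminant.

To achieve this, keep a numerator and a denominator for each value, and test signs on their product. Before taking roots, compute the squarefree part by Euclid's algorithm and clear denominators. If the result has degree $D\ge1$ and leading coefficient $a$, substitute $z=z'/a$ and multiply by $a^{D-1}$.

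If we ignore its tests, a path of a method in normal form is a *root program* $\Pi$. This is a list of values, each of which is one of the following:

- an input $y_1,\dots,y_M$ or a constant;
- a sum, difference or product of earlier values;
- a root of a monic polynomial whose other coefficients are earlier values.

The length of $\Pi$ includes the lists of coefficients. A *run* is any assignment of complex numbers to the values that satisfies these relations, with any choice of roots. The runs form an algebraic set $\mathrm{Run}(\Pi)$. Because the polynomials are monic, its projection to the inputs is a finite map. In particular, this projection is closed and proper.

A run is *regular* if all the polynomials have nonzero discriminant. Every actual execution is a regular run. Near a regular run, the implicit function theorem shows that $\mathrm{Run}(\Pi)$ is the graph of a holomorphic function of the inputs. We call this graph a *branch*. Thus a regular run lies on exactly one irreducible component of $\mathrm{Run}(\Pi)$, and that component has dimension $M$.

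### 5.2 Root programs imply approximate equations

Let $\mathcal W\subseteq\mathbb C^M$ be an irreducible variety closed under scalar multiplication. Let $\mathcal W_j$ be the Zariski closure of the set of sums of $j+1$ points of $\mathcal W$. These varieties are irreducible. They satisfy $\mathcal W=\mathcal W_0\subseteq\mathcal W_1\subseteq\cdots$ and $\mathcal W_{j-1}+\mathcal W\subseteq\mathcal W_j$.

**Lemma 5.1.** *Let $\Pi$ be a root program of length $s$ and root depth at most $\Delta$. Let $\mathcal X$ be an irreducible component of $\mathrm{Run}(\Pi)$ that contains a regular run. Let $g$ be a value of $\Pi$ that is not identically zero on $\mathcal X$. Suppose that above every point of $\mathcal W_\Delta$ there is a run in $\mathcal X$ with $g=0$. Then $\mathcal W$ has an approximate equation of size $s^{O(1)}$.*

*Proof.* Let $\Pi_j$ be the program formed by the values of depth at most $j$. Let $\mathcal X_j$ be the image of $\mathcal X$ in $\mathrm{Run}(\Pi_j)$. The projections are finite, so $\mathcal X_j$ is closed, irreducible and of dimension $M$.

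For $j<\Delta$, let $g_j$ be the product of the discriminants of the polynomials whose roots have depth $j+1$. Let $g_\Delta=g$. Each $g_j$ can be computed from the values of $\Pi_j$ with $s^{O(1)}$ ring operations, using division-free determinants [Ber84]. None of them vanishes identically on $\mathcal X_j$. For $j<\Delta$ this holds because $\mathcal X$ contains a regular run.

Let $\mathcal Z_j\subseteq\mathbb C^M$ be the projection of the zero set of $g_j$ in $\mathcal X_j$. This set is closed, and $\mathcal W_\Delta\subseteq\mathcal Z_\Delta$. Take the least $j$ with
$$\mathcal W_j\subseteq\mathcal Z_j.$$
If $j=0$, then $g_0$ is a polynomial in the inputs and is the required equation. So assume $j\ge1$.

*Choosing a base point.* For $a<j$, the set $\mathcal Z_a$ does not contain $\mathcal W_a$, so it does not contain $\mathcal W_{j-1}$. By irreducibility there is a point
$$y_0\in\mathcal W_{j-1}\setminus(\mathcal Z_0\cup\dots\cup\mathcal Z_{j-1}).$$
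Every point of $\mathcal X_j$ above $y_0$ is a regular run of $\Pi_j$. Near such a point $\mathrm{Run}(\Pi_j)$ is a manifold of dimension $M$, so it agrees there with $\mathcal X_j$. By properness, the part of $\mathcal X_j$ above a small ball around $y_0$ is a disjoint union of branches. Their number $D$ is at most $s^s$.

On these branches $g_j$ defines holomorphic functions $h_1,\dots,h_D$ of the inputs. None is identically zero, since each branch is Zariski dense in $\mathcal X_j$.

*Finding the equation.* Let $w\in\mathcal W$. Then $y_0+\varepsilon w\in\mathcal W_j\subseteq\mathcal Z_j$. Hence for all small $\varepsilon$,
$$\prod_{a=1}^Dh_a(y_0+\varepsilon w)=0.$$
Take the lowest-degree nonzero homogeneous part of the Taylor series of each $h_a$ at $y_0$. The displayed identity shows that the product of these forms vanishes on $\mathcal W$. Since $\mathcal W$ is irreducible, one of the forms vanishes on $\mathcal W$. Call it $f$. Let $\kappa$ be its degree and let $h$ be the function it comes from.

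*Bounding the degree.* The product $h_1\cdots h_D$ is the field norm of $g_j$ for the finite map $\mathcal X_j\to\mathbb C^M$. Since $g_j$ is nonzero and integral over $\mathbb C[y]$, this norm is a nonzero polynomial.

A root of a monic polynomial has absolute value at most one plus the largest absolute value of a coefficient. By induction along the program, every run with input $y$ satisfies
$$|g_j|\le K(1+\|y\|)^{2^{s^{O(1)}}},$$
where $K$ depends only on $\Pi$. The norm therefore has degree at most $D\cdot2^{s^{O(1)}}$. Its order of vanishing at $y_0$ is at least $\kappa$ and at most its degree. So $\kappa\le2^{s^{O(1)}}$.

*Computing the equation.* Let $\mathfrak m$ be the maximal ideal of the ring of power series at $y_0$. We compute every value on the branch of $h$ modulo $\mathfrak m^{\kappa+1}$, using only ring operations and complex constants. Arithmetic steps are copied unchanged.

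For a root step, let $p$ be the monic polynomial with the coefficients computed so far. Start from two constants: the value $z$ of the root at $y_0$, and the inverse $\zeta$ of $p'(z)$ at $y_0$. The inverse exists because the run is regular. Repeat the updates
$$z\leftarrow z-\zeta\,p(z),\qquad\text{then}\qquad\zeta\leftarrow\zeta\,\big(2-\zeta\,p'(z)\big).$$
If $p(z)$ and $1-\zeta p'(z)$ lie in $\mathfrak m^a$ before an iteration, then they lie in $\mathfrak m^{2a}$ after it. By uniqueness in Hensel's lemma, $\lceil\log_2(\kappa+1)\rceil=s^{O(1)}$ iterations give the root modulo $\mathfrak m^{\kappa+1}$.

We obtain a circuit of size $s^{O(1)}$ for a polynomial $\tilde h$ with $\tilde h\equiv h\pmod{\mathfrak m^{\kappa+1}}$. Therefore
$$\tilde h(y_0+\varepsilon y)=\varepsilon^\kappa f(y)+O(\varepsilon^{\kappa+1}),$$
so $f$ is an approximate equation of size $s^{O(1)}$. ∎

### 5.3 Lower bound for methods with roots

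*Proof of Theorem 1.4.* Suppose the conclusion fails for infinitely many $n$, and put the method in normal form. For each $\theta\in\Theta$, choose a spread set $\Omega$ and a correct execution on $X(\theta)$. Let $e$ be the position it outputs, and let $P/Q$ be the value.

Add a new input $y_e$ and the value $g=Qy_e-P$ to the root program of this execution. With $y_e=X(\theta)_e$, the execution is a regular run in which $g=0$ and $Q\ne0$.

There are finitely many choices of $\Omega$, of the path, and of the component $\mathcal X$ containing this run. By Lemma 4.4, one choice occurs for a Zariski-dense set of $\theta$. Fix this choice and put $\Omega'=\Omega\cup\{e\}$. The value $g$ is not identically zero on $\mathcal X$, because changing only $y_e$ along the branch changes $g$.

The projection of $\mathcal X\cap\{g=0\}$ to $\mathbb C^{\Omega'}$ is closed. It contains $X(\theta)_{\Omega'}$ for a dense set of $\theta$, and hence for all $\theta\in\mathcal G$. By Lemma 4.5 it contains the closure of $\pi(\mathcal S_{k,q})$.

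Let $\mathcal W$ be the closure of $\pi(\mathcal S_{k,R})$. It is irreducible and closed under scalar multiplication. Since $q=(\Delta+1)R$, the closure of $\pi(\mathcal S_{k,q})$ is $\mathcal W_\Delta$. Lemma 5.1 gives an approximate equation of size $n^{O(1)}$ for $\mathcal W$.

Composing with the surjection $\pi$ gives an approximate equation for $\mathcal S_{k,R}$. By Theorem 4.2 and (4.1), we obtain one of size $N^{O(1)}$ for $\mathcal M_{N,\lceil N^\gamma\rceil}$ with $N>n^{\delta/4}$. This contradicts Hypothesis 1.3. ∎

## 6 Semidefinite feasibility

We use the following consequence of the certificates constructed in [PS17, Section 4].

**Theorem 6.1 ([PS17]).** *For each $\Omega$ there is a semidefinite minimization program of size $n^{O(1)}$ whose data are fixed rational numbers and the observations $X_\Omega$. If $X$ is a $2$-incoherent orthogonal tensor of rank $r\le n/2$ and $\Omega$ consists of at least $rn^{1.5}(\log n)^{O(1)}$ random entries, then with probability $1-o(1)$ the minimum is attained and equals $2\sum_l\lambda_l$.*

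*Proof of Theorem 1.5.* Take $\mu=2$, $r=n/2$, $m=n^{2.6}$, $\Delta=\lfloor n^{0.1}\rfloor$ and $\delta=1/20$. These values satisfy the conditions of Section 4 for large $n$.

Add to the program of Theorem 6.1 the constraint that its objective is at most $2t$. This gives a feasibility problem of size $\ell=n^{O(1)}$ with inputs $(y,t)$, where $y$ stands for the observations. Choose $c$ so that $\ell^c\le\Delta$. Suppose a method as in the theorem decides this problem, and put it in normal form.

For each $\theta\in\Theta$, choose a spread $\Omega$ for which the conclusion of Theorem 6.1 holds. The problem is feasible at $(X(\theta)_\Omega,\Lambda(\theta))$ and infeasible for every smaller $t$.

Consider the execution on this feasible input. We claim that some tested value $g$ is zero in the execution but is not identically zero on its branch. Otherwise every test would have the same outcome on nearby real inputs. The number of real roots in each root step would also stay the same, since the polynomials are monic with nonzero discriminant. The method would then accept a slightly smaller rational $t$, which is wrong.

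As before, one choice of $\Omega$, path, value $g$ and component $\mathcal X$ occurs for a Zariski-dense set of $\theta$. Let $\pi$ be the map of Lemma 4.7 for $\Omega'=\Omega$. With $Y$ from Lemma 4.5, define the surjective linear map
$$\hat\pi(Z,t)=\big(\pi(Z)+tY_\Omega,\ t\big).$$
By Lemma 4.5, the projection of $\mathcal X\cap\{g=0\}$ contains the closure of $\hat\pi(\mathcal S_{k,q}\times\mathbb C)$. This closure is $\mathcal W_\Delta$, where $\mathcal W$ is the closure of $\hat\pi(\mathcal S_{k,R}\times\mathbb C)$.

Lemma 5.1 gives an approximate equation $f$ of size $n^{O(1)}$ for $\mathcal W$. The polynomial $f\circ\hat\pi$ is nonzero, so it remains nonzero after we fix a suitable value of $t$. It is then an approximate equation for $\mathcal S_{k,R}$. By Theorem 4.2 and (4.1), this contradicts Hypothesis 1.3. ∎
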